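# THE SMALLEST WEIGHT IN WEIGHTED PATH-FOLLOWING AND SMALE'S NINTH PROBLEM

Claude

*Autonomous unpublished manuscript*

A weighted path-following method accepts every strictly feasible starting point, but its rate depends on the smallest weight $\eta$ of that point. We ask how much of this dependence is necessary. For a linear or convex quadratic objective, one Newton step removes a fraction of order $\sqrt{\eta/n}$ of the duality gap. We prove that this square root is a threshold in the unit-cost real-number model with rational constants. Suppose that a deterministic rule of polynomial cost beats $\sqrt\eta$ by an unbounded factor as $\eta\to0$, in the worst case over the linear programs of each large dimension. Then linear programming is strongly polynomial in this model, as asked in Smale's ninth problem. The converse also holds. When square roots are allowed, we show that the $k$ smallest weights of a convex quadratic program can be ignored, at the price of solving linear programs of size $O(k)$.

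*AMS 2020 Subject Classification:* 90C51, 90C05, 90C20, 68Q25.

*Key words:* weighted path-following method, duality gap, strongly polynomial algorithm, real-number model, complexity analysis.

## 1. INTRODUCTION

Every strictly feasible primal-dual point $(x,y,s)$ of a linearly constrained convex program lies on a weighted central path, whose weights are proportional to the products $x_is_i$. Kebbiche and Benterki [10], following Ding and Li [6], use this fact to dispense with a centered starting point. They announce $O(\sqrt n\ln(1/\varepsilon))$ iterations for a reduction of the gap by a factor $\varepsilon$. The hidden constant is proportional to $1/\eta$, where $\eta$ is the smallest weight, because each step removes a fraction of order $\eta/\sqrt n$ of the gap. They suggest other step lengths and other directions as ways to improve the method.

This leads to the following question. *If any directions and step lengths are allowed, at a cost polynomial in $n$, what fraction of the gap can be guaranteed in terms of $\eta$?*

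For linear and convex quadratic objectives, the classical analysis of the Newton step gives a fraction of order $\sqrt{\eta/n}$; see [9, 15]. By moving the weights, one obtains total iteration bounds in which $\eta$ appears only through $\ln(1/\eta)$ [7, 9]. Exponential lower bounds are known for methods which stay near a central path [1, 2], but they do not apply to arbitrary algorithms.

We show that any unbounded improvement on $\sqrt\eta$, for linear programs in all large dimensions, is equivalent to a positive answer to Smale's ninth problem [17] (Theorem 4.1). The model of computation is specified in Section 2. For example, a guarantee of $\sqrt\eta\,\ln\ln(1/\eta)$ for small $\eta$ would already imply that the whole gap can be removed at polynomial cost. We do not decide Smale's problem itself.

We also obtain an unconditional result. For convex quadratic objectives, with square roots and randomization allowed, the $O(\ln^2n/\ln\ln n)$ smallest weights can be left out of a polynomial complexity bound (Corollary 5.2).

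The closest earlier result is due to Megiddo [14], who showed that leaving a degenerate vertex is as hard as linear programming. Our test problems are perturbations of such a degenerate situation. For integer data, a suitable size of the perturbation can be read from the length of the input. For real data, it depends on an unknown condition number. The usual remedy is to guess this number and to square the guess after each failure, as in Vavasis and Ye [18]. Dadush, Natura and Végh [5] use approximate solvers in this way and extract a certificate from each failure. The resulting bounds still depend on the condition number.

Two arguments remove this obstacle. First, the ratios of minors of a real matrix occupy only polynomially many widely separated scales, so that the number of failures is bounded in terms of the dimension alone. Second, an unbounded gain over $\sqrt\eta$ is automatically a gain by a power of $\eta$, with controlled constants.

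Section 2 contains the definitions and the Newton bound. In Section 3 we build an exact algorithm from a rule which reduces the gap, and we analyze it in Section 4. Section 5 deals with the $k$ smallest weights, and Section 6 concludes. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$.

## 2. PRIMAL-DUAL STEP RULES

We study the problem

$$(P)\qquad \min\{f(x):Ax=b,\ x\ge0\},$$

where $f$ is convex and $A$ is an $m\times n$ matrix of rank $m$. A point $(x,y,s)$ is *feasible* if

$$Ax=b,\qquad A^ty+s=\nabla f(x),\qquad (x,s)\ge0,$$

and *strictly feasible* if moreover $(x,s)>0$. Its *gap* is $x^ts$. As in [10], the weights of a strictly feasible point are

$$r=\sqrt n\,\frac{Xs}{\|Xs\|},\qquad \eta=\min_i r_i\in(0,1].$$

Since $e^tr\le n$, we have

$$x_is_i\ge \frac{r_i}{n}\,x^ts.\tag{2.1}$$

**The model.** Algorithms work on real numbers, with the constants $0$ and $1$. The operations $+,-,\times,\div$ and comparisons have unit cost [4]. We consider two versions of the model, with and without square roots. Algorithms are deterministic unless we say otherwise, and no bound is imposed on the size of the numbers.

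We use Smale's problem in the following form.

**(S)** *There is an algorithm which solves any real system $Ax=b$, $x\ge0$, or finds it infeasible, in a number of operations polynomial in the dimensions of $A$.*

Systems of inequalities and linear programs reduce to this form. The decision version is equivalent to (S). Indeed, set variables to zero one at a time as long as the system remains feasible; the remaining columns are then independent.

**Definition 2.1.** A *step rule* is an algorithm which receives a linear program $(P)$ with a strictly feasible point $(x^0,y^0,s^0)$, and returns a feasible point $(x,y,s)$ after at most $\operatorname{poly}(n)$ operations. Its *guarantee* is

$$\delta_n(\eta)=\inf\left(1-\frac{x^ts}{(x^0)^ts^0}\right),$$

where the infimum is over all inputs with $n\ge2$ variables and smallest weight $\eta$.

A step rule may solve polynomially many linear systems, and it need not respect any neighborhood. For comparison, we recall the classical bound for the affine scaling direction of [15].

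**Proposition 2.1.** *Let $f$ be linear or convex quadratic. From any strictly feasible point, one damped Newton step removes at least the fraction $\frac38\sqrt{\eta/n}$ of the gap.*

*Proof.* Solve

$$A\Delta x=0,\qquad A^t\Delta y+\Delta s=\nabla^2f\,\Delta x,\qquad S\Delta x+X\Delta s=-Xs.$$

Put $p_i=\Delta x_i/x_i$ and $q_i=\Delta s_i/s_i$. Then $p_i+q_i=-1$ and $\sum x_is_ip_iq_i=\Delta x^t\nabla^2f\,\Delta x\ge0$. Hence $\sum x_is_i(p_i^2+q_i^2)\le x^ts$. By (2.1),

$$\tfrac12\le\omega:=\max_i\max(|p_i|,|q_i|)\le\sqrt{n/\eta}.$$

The step of length $\alpha=1/(2\omega)\le1$ preserves strict feasibility. Since $p_iq_i\le\frac14$, the new gap is

$$\sum x_is_i(1-\alpha+\alpha^2p_iq_i)\le\left(1-\tfrac34\alpha\right)x^ts.\qquad\square$$

The analysis in [10] takes the new dual slack to be $s+\Delta s$, which is justified when $f$ is quadratic. Some restriction on $f$ is necessary, whatever the algorithm. The following example is in the spirit of Hochbaum [8].

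**Remark 2.1.** Take $n=1$, no equality constraint, $f(x)=x+\frac L4(x-1)^4$ with $L>0$, and $x^0=s^0=1$. Thus $\eta=1$. Consider an algorithm which returns a feasible point after a bounded number of operations, square roots included.

For large $L$ it follows a fixed branch, and each number it computes is a Puiseux series in $1/L$ with dyadic exponents. If the output satisfies $x\ge1$, its gap is at least $1$. Otherwise $1-x\sim cL^{-a}$ with $c>0$. The condition $s=1-L(1-x)^3\ge0$ forces $a\ge\frac13$, and so $a>\frac13$ because $a$ is dyadic. Then $xs\to1$ as $L\to\infty$. No positive fraction of the gap is guaranteed.

## 3. AN EXACT METHOD BUILT FROM A STEP RULE

Let $B$ be a real matrix of full row rank with $k$ columns, and let $W=\ker B$. We consider Gordan's alternative:

$$(G)\qquad\text{find } u\in W \text{ with } u\ge0,\ u\ne0,\quad\text{or}\quad v\in W^\perp \text{ with } v>0.$$

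The two outcomes exclude each other. For $0<\theta\le1$, define a linear program $P(B,\theta)$ with $n=k+1$ variables and objective $c^tx$ by

$$A=\begin{bmatrix}B&0\\ e^t&1\end{bmatrix},\qquad x^0=s^0=c=\begin{bmatrix}\theta e\\1\end{bmatrix},\qquad b=Ax^0,\qquad y^0=0.$$

The point $(x^0,y^0,s^0)$ is strictly feasible and has gap $1+k\theta^2$. Its smallest weight is

$$\eta(\theta)=\frac{\sqrt n\,\theta^2}{\sqrt{1+k\theta^4}}\ge\theta^2,\tag{3.1}$$

and $\theta\mapsto\eta(\theta)$ is an increasing bijection of $(0,1]$.

Write $y=(\bar y,\lambda)$ with $\lambda\in\mathbb R$. Every feasible point has the form

$$x=\begin{bmatrix}\theta e+w\\1-e^tw\end{bmatrix},\qquad s=\begin{bmatrix}v+(\theta-\lambda)e\\1-\lambda\end{bmatrix},\qquad w\in W,\quad v=-B^t\bar y\in W^\perp.\tag{3.2}$$

A nonzero vector of $W$ is *elementary* if its support is minimal. We use two classical facts; see [16].

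1. Every nonzero $w\in W$ is a sum of at most $k$ elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of $w$. Such a *conformal decomposition* is computed by repeated Gaussian elimination in $\operatorname{poly}(k)$ operations.
2. By Cramer's rule, the ratio of two nonzero entries of an elementary vector is, up to sign, a ratio of two maximal minors of $B$.

Fix a step rule. The algorithm uses two powers of two, $E$ and $D$, which are specified in Lemmas 4.2 and 4.3.

**Algorithm**

**Begin algorithm**

**Initialization.** $\tau=2^{-E}$.

- **Repeat**
  - Put $\theta=\tau^E$ and apply the step rule to $P(B,\theta)$. Read $w$, $v$ and $\lambda$ from (3.2).
  - If $\lambda>\theta$, return $v$.
  - Compute a conformal decomposition of $w$, and choose a term $u$ which maximizes $e^tu$.
  - If $u\ge0$, return $u$.
  - Put $\rho=-\min_iu_i/\max_iu_i$ and $\tau=\rho^{2D}$.
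- **End Repeat**

**End algorithm**

All the powers are computed by repeated squaring.

## 4. TERMINATION AND COMPLEXITY OF THE ALGORITHM

The first lemma describes one iteration.

**Lemma 4.1.** *Let $0<\tau\le1/(4k^4)$. Suppose that a feasible point of $P(B,\theta)$ satisfies*

$$x^ts\le(1-\theta/\tau)(1+k\theta^2).\tag{4.1}$$

*If $\lambda>\theta$, then $v>0$. Otherwise $w\ne0$, and either $u\ge0$ or $0<\rho\le\sqrt\tau$.*

*Proof.* From $s\ge0$ we get $v\ge(\lambda-\theta)e$, which proves the first claim.

Let $\lambda\le\theta$ and put $a=e^tw$. Since $x_n=1-a\ge0$ and $s_n\ge1-\theta$, we have

$$(1-a)(1-\theta)\le x_ns_n\le x^ts\le1-\theta/\tau+k\theta .$$

Note that $1/\tau\ge2(k+1)$. If $a$ were negative, the left side would be at least $1-\theta$, giving $1/\tau\le k+1$. Thus $a\ge0$, and the left side is at least $1-a-\theta$. Therefore

$$a\ge\theta\left(\frac1\tau-k-1\right)\ge\frac{\theta}{2\tau}.$$

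It follows that $w\ne0$, that $e^tu\ge\theta/(2k\tau)$, and that $\max_iu_i\ge\theta/(2k^2\tau)$.

On the other hand, $x\ge0$ gives $w\ge-\theta e$, and conformality gives $u\ge-\theta e$. If $u$ has a negative entry, then $0<\rho\le2k^2\tau\le\sqrt\tau$. $\square$

The next lemma turns an unbounded gain into a gain by a power. We use effective quantifier elimination [3, Theorem 14.16] in the following form. Suppose that a subset of $\mathbb R^2$ is defined by a formula with $\ell$ existential variables, whose polynomials have degree at most $4$ and integer coefficients of at most $\beta$ bits. Then it is also defined by a quantifier-free formula whose polynomials have degree $2^{O(\ell)}$ and integer coefficients of $\beta\,2^{O(\ell)}$ bits.

**Lemma 4.2.** *For every step rule there is a polynomial $p$ with positive integer coefficients which has the following property. Let $n=k+1$ and $E=2^{p(k)+1}$. Then $2^{-E}\le1/(4k^4)$. Moreover, if*

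$$\limsup_{\eta\to0}\frac{\delta_n(\eta)}{\sqrt\eta}=\infty,\tag{4.2}$$

*then (4.1) holds for the output of the rule on $P(B,\theta)$, for every $B$ with $k$ columns, every $0<\tau\le2^{-E}$ and $\theta=\tau^E$.*

*Proof.* Let $Z$ be the set of pairs $(\theta,\gamma)$, with $0<\theta\le1$, for which some $B$ gives an output satisfying

$$x^ts\ge(1-\gamma\theta)(1+k\theta^2).$$

For a fixed $k$ there are finitely many choices for the number of rows of $B$ and for the branch followed by the computation. For each choice, introduce variables for the entries of $B$, for a right inverse of $B$, and for every number computed along the branch. Each operation or test, including a square root, is described by equations of degree at most two and by sign conditions.

Thus $Z$ is a finite union of sets to which quantifier elimination applies with $\ell,\beta\le\operatorname{poly}(k)$. Membership in $Z$ is therefore determined by the signs of finitely many nonzero polynomials $F\in\mathbb Z[\theta,\gamma]$. For a suitable polynomial $p$ and $\Delta=2^{p(k)}$, each $F$ has degree at most $\Delta$, and the absolute values of its coefficients sum to at most $2^\Delta$. We enlarge $p$ so that $\Delta\ge4k^4$. Since $E=2\Delta$, this gives the first claim.

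Put $\Gamma=2^{\Delta+1}$ and consider the connected region

$$U=\{(\theta,\gamma):\gamma\ge\Gamma,\ 0<\theta\le\gamma^{-\Delta-2}\}.$$

Write $F=\theta^j\big(F_0(\gamma)+\theta F_1(\theta,\gamma)\big)$, where $F_0\ne0$ has degree $d$. On $U$ we have

$$|F_0(\gamma)|\ge\gamma^d-2^\Delta\gamma^{d-1}\ge\tfrac12,\qquad |\theta F_1(\theta,\gamma)|\le\theta\,2^\Delta\gamma^\Delta\le2^\Delta\gamma^{-2}<\tfrac12 .$$

So no $F$ vanishes on $U$. Hence $U$ is either contained in $Z$ or disjoint from $Z$.

By (3.1) and (4.2), there are arbitrarily small $\theta$ with $\delta_n(\eta(\theta))>\Gamma\theta$. For a sufficiently small such $\theta$, the point $(\theta,\Gamma)$ lies in $U$ and not in $Z$. Thus $U\cap Z=\emptyset$.

Finally, $E\ge\Delta+2$, so $(\tau^E,1/\tau)\in U$ whenever $0<\tau\le2^{-E}$. This point is not in $Z$, which gives (4.1). $\square$

The third lemma bounds the number of scales among the minors. Its counting step is the pigeonhole argument of Siegel's lemma. The idea that a rapidly varying sequence behaves like an algebraically independent one is familiar in algebraic complexity; see [4, 11].

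**Lemma 4.3.** *Put $N=k^2$ and $M=N+2$. Let $D$ be the least power of two greater than $M^2(kM)^N$. Let $B$ be any real matrix with $k$ columns and at most $k$ rows. There are no positive numbers $\rho_1,\dots,\rho_M$, each equal up to sign to a ratio of two minors of $B$, such that*

$$\rho_1\le\tfrac12,\qquad \rho_{l+1}\le\rho_l^D\quad(1\le l<M).$$

*Proof.* Suppose that such numbers exist. Write $\rho_l=P_l(B)/Q_l(B)$, where $P_l$ and $Q_l$ are signed minors, regarded as polynomials in at most $N$ indeterminates. Each has degree at most $k$, and the absolute values of its coefficients sum to at most $k!\le2^N$.

For $\alpha\in\{0,\dots,D-1\}^M$ put

$$H_\alpha=\prod_{l=1}^MP_l^{\alpha_l}Q_l^{D-1-\alpha_l}.$$

Consider the sum of the $H_\alpha$ over a subset of the $D^M$ indices. Its degree is less than $kMD$, so it is supported on a fixed set of at most $(kMD)^N$ monomials. Each coefficient is an integer of absolute value at most $D^M2^{NMD}\le2^{(N+1)MD}$, and so has at most $2^{M^2D}$ possible values. The number of possible sums is therefore at most

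$$2^{M^2D\,(kMD)^N}=2^{M^2(kM)^ND^{M-1}}<2^{D^M}.$$

Hence two different subsets have the same sum. Evaluate this identity at $B$ and divide by $\prod_lQ_l(B)^{D-1}\ne0$. We find two different sets of indices over which the numbers $\rho^\alpha=\prod_l\rho_l^{\alpha_l}$ have the same sum.

Now order the indices by the value of $\sum_l\alpha_lD^{l-1}$. In passing from an index to its successor, some $\alpha_l$ increases by one and all the earlier entries fall from $D-1$ to $0$. So $\rho^\alpha$ is multiplied by

$$\frac{\rho_l}{\prod_{j<l}\rho_j^{D-1}}=\rho_1\prod_{j<l}\frac{\rho_{j+1}}{\rho_j^D}\le\frac12 .$$

Each $\rho^\alpha$ thus exceeds the sum of all the later ones. Different sets of indices must then have different sums, a contradiction. $\square$

We can now prove the main result.

**Theorem 4.1.** *In either version of the model, the following statements are equivalent.*

1) *Statement* (S) *holds.*

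2) *Some step rule satisfies $\delta_n(\eta)\ge\frac12$ for all $n$ and $\eta$.*

3) *Some step rule satisfies $\limsup_{\eta\to0}\delta_n(\eta)/\sqrt\eta=\infty$ for every sufficiently large $n$.*

*Proof.* Under (S), an optimal primal-dual pair can be computed at polynomial cost, so 1) implies 2). Clearly 2) implies 3).

Assume 3). We first solve $(G)$ in $\operatorname{poly}(k)$ operations. For the finitely many $k$ not covered by 3), we enumerate bases at constant cost. For the others we run the algorithm of Section 3.

As long as $\tau\le2^{-E}$, Lemmas 4.2 and 4.1 show that an iteration either solves $(G)$ or produces $0<\rho\le\sqrt\tau$. In the second case the next value of $\tau$ is $\rho^{2D}\le\tau$, so the condition $\tau\le2^{-E}$ persists. The successive values of $\rho$ satisfy

$$\rho_1\le\tfrac12,\qquad\rho_{l+1}\le\sqrt{\rho_l^{2D}}=\rho_l^D.$$

Each of them is, up to sign, a ratio of two minors of $B$. By Lemma 4.3, the algorithm stops within $k^2+2$ iterations. Since $\log_2E=p(k)+1$ and $\log_2D=O(k^2\ln(k+1))$, each iteration has polynomial cost.

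Next we compute a nonnegative vector of maximal support in a given subspace $W\subset\mathbb R^k$. Solve $(G)$. If the answer is $v>0$, the required vector is $0$. Otherwise we have $u\ge0$ with nonempty support $T$, and we are done if $T$ contains every index.

If it does not, apply the procedure recursively to the projection of $W$ onto the coordinates outside $T$. Lift the result to $W$, and add a multiple of $u$ large enough to make the entries in $T$ positive. Every nonnegative vector of $W$ projects to a nonnegative vector, so the support obtained is maximal. At most $k$ instances of $(G)$ are solved.

Finally take $W=\ker[A,\,-b]$. The system $Ax=b$, $x\ge0$ is feasible if and only if the last entry of the vector just computed is positive. In that case, division by this entry gives a solution. This proves (S). $\square$

**Corollary 4.1.** *If* (S) *is false, then for every step rule there are infinitely many $n$ such that $\delta_n(\eta)\le C_n\sqrt\eta$ for some constant $C_n$ and all small $\eta$. In that case the exponent $\frac12$ of Proposition 2.1 is the best possible.*

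**Remark 4.1.** In [10], progress is measured by $x^tRs$, where $R=\operatorname{diag}(r)$ contains the initial weights. For $P(B,\theta)$ this quantity is proportional to $x_ns_n+\theta^2\sum_{i\le k}x_is_i$, whose initial value is $1+k\theta^4$. Lemma 4.1 uses only the resulting bound on $x_ns_n$, and the proof of Lemma 4.2 applies with one more auxiliary variable, equal to $\theta^2$. So Theorem 4.1 also holds for this measure.

## 5. A METHOD WHICH IGNORES THE SMALLEST WEIGHTS

In this section $f$ is linear or convex quadratic, and square roots are allowed. Number the variables so that the initial weights satisfy $r_1\le\dots\le r_n$, and fix $0\le k<n$.

Write $z=(x,s)\in\mathbb R^{2n}$. Let $I$ index the $2k$ coordinates $x_i,s_i$ with $i\le k$, and let $J$ index the others. We use the Tanabe–Todd–Ye potential (see [12]), with the barrier terms in $I$ deleted:

$$\Phi(z)=q\ln(x^ts)-\sum_{j\in J}\ln z_j,\qquad q=4n+1.$$

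The directions which preserve the equality constraints form the space

$$V=\{h=(h_x,h_s):Ah_x=0,\ h_s-\nabla^2f\,h_x\in\operatorname{range}A^t\},$$

on which $h_x^th_s\ge0$. At a strictly feasible $z$ with gap $g$, define on $V$

$$\ell(h)=\frac qg\,(s^th_x+x^th_s)-\sum_{j\in J}\frac{h_j}{z_j},\qquad Q(h)=\frac qg\,h_x^th_s+\sum_{j\in J}\frac{h_j^2}{z_j^2}.$$

We have $\ln(1+a)\le a$ for $a>-1$, and $-\ln(1+a)\le-a+a^2$ for $|a|\le\frac12$. Hence

$$\Phi(z+h)\le\Phi(z)+\ell(h)+Q(h)\quad\text{if } z+h>0\text{ and }Q(h)\le\tfrac14 .\tag{5.1}$$

**Lemma 5.1.** *There is $\bar h\in V$ such that $z+\bar h\ge0$, $\ell(\bar h)\le-1$ and $Q(\bar h)\le1$.*

*Proof.* A convex quadratic program with a feasible primal-dual point has a feasible point $z^*$ of gap zero. Put $h=z^*-z$, and

$$a=\frac qg\,h_x^th_s\ge0,\qquad a'=\sum_{j\in J}\left|\frac{h_j}{z_j}\right|.$$

Since the gap of $z+h$ is zero, $s^th_x+x^th_s=-g-h_x^th_s$. Since $h_j/z_j\ge-1$, we have $-h_j/z_j\le2-|h_j/z_j|$. Therefore

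$$\ell(h)\le-q-a+4n-a'=-(1+a+a'),\qquad Q(h)\le a+a'^2\le(1+a+a')^2.$$

Take $\bar h=h/(1+a+a')$. $\square$

**Lemma 5.2.** *Put $K=2k+1$. From a strictly feasible point one can reach another at which $\Phi$ is smaller by at least $1/(4K)$. This requires $\operatorname{poly}(n)$ operations and the solution of one feasible system of at most $3K$ linear inequalities in at most $K$ unknowns.*

*Proof.* The form $Q$ is positive semidefinite on $V$, and positive definite on

$$V_0=\{h\in V:h_j=0\ (j\in I),\ \ell(h)=0\}.$$

Let $V_1$ be the $Q$-orthogonal complement of $V_0$ in $V$. Then $V=V_0\oplus V_1$ and $\dim V_1\le K$. Compute a $Q$-orthogonal basis $(d_l)$ of $V_1$ by symmetric Gaussian elimination. For $h=\sum_l\xi_ld_l$, consider the system

$$z_j+h_j\ge0\ \ (j\in I),\qquad \ell(h)\le-1,\qquad -1\le\sqrt{Q(d_l)}\,\xi_l\le1\ \ \text{for all } l.$$

The component of $\bar h$ in $V_1$ has the same coordinates in $I$ and the same value of $\ell$ as $\bar h$, and its value of $Q$ is at most $1$. So the system is feasible.

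Any solution satisfies $Q(h)\le K$, and hence $Q(h/(2K))\le1/(4K)\le\frac14$. Every coordinate of $z+h/(2K)$ is therefore at least half of the corresponding coordinate of $z$: on $J$ by this bound, and on $I$ by the constraints. By (5.1), the potential changes by at most

$$-\frac1{2K}+\frac1{4K}=-\frac1{4K}.\qquad\square$$

**Theorem 5.1.** *Let $f$ be linear or convex quadratic, and let $0<\varepsilon\le\frac12$. From any strictly feasible point, the iteration of Lemma 5.2 multiplies the gap by at most $\varepsilon$ within*

$$O\left(n(k+1)\ln\frac{n}{r_{k+1}\,\varepsilon}\right)$$

*steps. The weights $r_1,\dots,r_k$ may be arbitrarily small.*

*Proof.* Put $q'=q-(n-k)>0$. Each product $x_is_i$ is at most the gap $g$, so $\Phi(z)\ge q'\ln g$. At the starting point, of gap $g_0$, inequality (2.1) gives

$$\Phi(z^0)\le q'\ln g_0+n\ln(n/r_{k+1}).$$

After $\nu$ steps we thus have

$$q'\ln\frac g{g_0}\le n\ln\frac n{r_{k+1}}-\frac\nu{4K}.$$

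The right side is at most $q'\ln\varepsilon$ once $\nu\ge4K\big(n\ln(n/r_{k+1})+q\ln(1/\varepsilon)\big)$. $\square$

**Corollary 5.1.** *In the model with square roots,* (S) *is equivalent to the following statement. Some algorithm multiplies the gap of any convex quadratic program by at most $\varepsilon\le\frac12$, from any strictly feasible point, in $\operatorname{poly}(n)\ln(1/\varepsilon)$ operations.*

*Proof.* Assume (S). Apply Theorem 5.1 with $k=n-1$, noting that $r_n\ge1$, and solve the systems of Lemma 5.2 by (S). Conversely, the case of linear $f$ and $\varepsilon=\frac12$ is statement 2) of Theorem 4.1. $\square$

Thus a bound free of $\eta$, of the kind announced in [10], is exactly as hard to obtain for convex quadratic objectives as for linear ones.

**Corollary 5.2.** *Let $f$ be linear or convex quadratic, and let $k=O(\ln^2n/\ln\ln n)$. In the model with square roots, a randomized algorithm multiplies the gap by at most $\varepsilon\le\frac12$, from any strictly feasible point, in an expected number of operations*

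$$\operatorname{poly}(n)\,\ln\frac n{r_{k+1}\,\varepsilon}.$$

*Proof.* The algorithm of Matoušek, Sharir and Welzl [13] solves a linear program with $O(K)$ variables and constraints in an expected number $\exp O\big(\sqrt{K\ln(K+1)}\big)$ of operations. For the given $k$ this is polynomial in $n$. Use it for the systems of Lemma 5.2, and apply Theorem 5.1. $\square$

## 6. CONCLUSION

For linear programs in the real-number model, there are only two possibilities for the dependence on the smallest weight. If (S) is false, no step rule improves on the order $\sqrt\eta$ of the Newton step in all large dimensions. If (S) is true, the weights can be removed from the complexity bound, and with square roots this extends to convex quadratic objectives. In both cases, with square roots and randomization, $O(\ln^2n/\ln\ln n)$ small weights can be ignored at polynomial cost.

We leave three questions open:

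– Does an algorithm which halves the gap in $\operatorname{poly}(n,\ln\ln(3/\eta))$ operations already imply (S)?

– Can the square roots be avoided in Section 5?

– Does (S) imply that convex quadratic programs can be solved exactly in a polynomial number of operations?

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial.* SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

[2] X. Allamigeon, S. Gaubert and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial.* arXiv:2201.02186, 2022.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry.* 2nd ed., Springer, Berlin, 2006.

[4] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation.* Springer, New York, 1998.

[5] D. Dadush, B. Natura and L.A. Végh, *Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers.* arXiv:2009.04942, 2020.

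[6] J. Ding and T.Y. Li, *An algorithm based on weighted logarithmic barrier functions for linear complementarity problems.* Arab. J. Sci. Eng. **15** (1990), 679–685.

[7] M. E.-Nagy, T. Illés, Yu. Nesterov and P.R. Rigó, *Interior-point algorithms for monotone linear complementarity problem based on different predictor directions.* arXiv:2507.22185, 2025.

[8] D.S. Hochbaum, *Lower and upper bounds for the allocation problem and other nonlinear optimization problems.* Math. Oper. Res. **19** (1994), 390–409.

[9] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, *Primal-dual target-following algorithms for linear programming.* Ann. Oper. Res. **62** (1996), 197–231.

[10] Z. Kebbiche and D. Benterki, *A weighted path-following method for linearly constrained convex programming.* Rev. Roumaine Math. Pures Appl. **57** (2012).

[11] P. Koiran, *Elimination of constants from machines over algebraically closed fields.* J. Complexity **13** (1997), 65–82.

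[12] M. Kojima, S. Mizuno and A. Yoshise, *An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems.* Math. Program. **50** (1991), 331–342.

[13] J. Matoušek, M. Sharir and E. Welzl, *A subexponential bound for linear programming.* Algorithmica **16** (1996), 498–516.

[14] N. Megiddo, *A note on degeneracy in linear programming.* Math. Program. **35** (1986), 365–367.

[15] R.D.C. Monteiro, I. Adler and M.G.C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension.* Math. Oper. Res. **15** (1990), 191–214.

[16] R.T. Rockafellar, *The elementary vectors of a subspace of $R^N$.* In: Combinatorial Mathematics and its Applications, Univ. North Carolina Press, 1969, 104–127.

[17] S. Smale, *Mathematical problems for the next century.* Math. Intelligencer **20** (1998), *2*, 7–15.

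[18] S.A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix.* Math. Program. **74** (1996), 79–120.
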